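\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}

\begin{document}
\title{Obvious Manipulability of Positional Scoring Rules: A Complete Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Obvious Manipulability of Positional Scoring Rules}
\institute{}
\maketitle

\begin{abstract}
Aziz and Lam (2021) determined when $k$-approval is obviously manipulable. We
extend their theorem to all positional scoring rules, in the same model of
$n\ge3$ voters, $m\ge3$ outcomes and a fixed tie-break order. The
characterization is an arithmetic condition on the scoring vector, and we put it
in closed form for vectors with three distinct scores. No scoring rule is
obviously manipulable when $n\ge m$, and this bound is tight for every $m\ge4$.
The threshold behaviour of $k$-approval does not persist: every finite set of
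integers, each at least three, is the set of electorate sizes at which some
strict scoring rule is obviously manipulable. Finally, for every fixed $n\ge3$,
deciding whether a given scoring vector is obviously manipulable is
$\Sigma_2^p$-complete, even for scores written in unary. The problem is solvable
in polynomial time when the number of distinct scores is bounded.

\keywords{Social choice \and voting \and scoring rules \and obvious manipulation
\and computational complexity.}
\end{abstract}

\section{Introduction}

Awarding points for positions on a ballot is a long-established way of choosing
a winner. Plurality, $k$-approval and the Borda count all work in this way, and
juries and competitions often design point scales of their own. By the
Gibbard--Satterthwaite theorem \cite{Gib,Sat}, a unanimous and non-dictatorial
rule on three or more outcomes sometimes rewards a voter for lying. A voter may,
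however, need to know the other ballots to find a useful lie.

Troyan and Morrill \cite{TM} isolated the manipulations that can be recognized
without such knowledge. They call a misreport \emph{obvious} if it improves the
best or the worst outcome that the agent may face. A rule with such a misreport
is \emph{obviously manipulable} (OM), and any other rule is \emph{not obviously
manipulable} (NOM). Aziz and Lam \cite{AL} brought this notion to voting. Their
central theorem says that, with $n$ voters, $m$ outcomes and a fixed tie-break
order, $k$-approval is OM exactly when $n\le\frac{m-2}{m-k}$. For other scoring
rules they settled the best case, and gave sufficient conditions and examples
for the worst case. In this paper we determine exactly which scoring rules are OM.

\paragraph{Contributions}
All our results assume $n,m\ge3$ and a fixed tie-break order. The main result,
Theorem~\ref{thm:main}, characterizes the OM scoring rules. Call a ballot
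position \emph{critical} if the other voters can bring the outcome in that
position into a tie for first place, but cannot give it an outright lead. A rule
without a critical position is NOM. A rule with a critical position that earns
more than the minimum score is OM. If the last position is critical, the rule is
OM exactly when a voter's ability to veto her last-ranked outcome depends on how
she orders the others. We express these conditions through partitions of a
multiset of numbers.

We derive explicit results from this analysis, which are listed in
Table~\ref{tab}. They include a tight bound on the number of voters and a closed
form for rules with three distinct scores. They also show that adding a voter can
make a NOM rule OM. We then prove that recognizing OM scoring vectors is
$\Sigma_2^p$-complete for each fixed $n\ge3$. Hence the characterization cannot
be replaced by one in NP or in coNP unless the polynomial hierarchy collapses.

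\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{4.1cm}p{5cm}}
\toprule
 & \textbf{Aziz and Lam \cite{AL}} & \textbf{This paper}\\
\midrule
Characterization & $k$-approval; best case for all scoring rules
 & all scoring rules (Theorem~\ref{thm:main})\\
\midrule
Closed form & two distinct scores
 & three distinct scores (Theorem~\ref{thm:three})\\
\midrule
NOM whenever & $n>\frac{s_1}{s_1-s_2}+1$
 & $n\ge\min\{m,\,2\frac{s_1-s_m}{s_1-\bar s}\}$ (Theorem~\ref{thm:voters})\\
\midrule
Values of $n$ at which a rule is OM & an initial interval, for $k$-approval
 & any finite set can occur (Theorem~\ref{thm:spectrum})\\
\midrule
Deciding OM & polynomial for $k$-approval
 & polynomial for boundedly many distinct scores, $\Sigma_2^p$-complete in general
 (Theorems~\ref{thm:poly} and~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\caption{Results for a scoring vector $(s_1,\dots,s_m)$ with mean $\bar s$.}
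\label{tab}
\end{table}

\section{Related Work}

Obvious manipulations \cite{TM} build on Li's model of agents who cannot reason
contingently \cite{Li}. Voters who judge a ballot by its worst outcome were
studied much earlier by Moulin \cite{Mou} and by Barber\`a and Dutta \cite{BD}.

The closest work is that of Aziz and Lam \cite{AL}, whose results we cite by the
numbering of the arXiv version. Besides the results in Table~\ref{tab}, they show
that strict rules with weakly diminishing differences are NOM, and that
$(6,5,4,0)$ is OM for three voters. They observe that their manipulations depend
on the fixed tie-break order, and prove that scoring rules are NOM under random
tie-breaking. Our Lemma~\ref{lem:none} develops this observation, and
Lemma~\ref{lem:upper} adapts their manipulation of $k$-approval.

Arribillaga and Bonifacio \cite{AB} show that an onto tops-only rule is NOM if
and only if a voter who can veto an outcome does so with every ballot that does
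not rank it first. Lemma~\ref{lem:last} is similar in spirit, but scoring rules
are in general not tops-only. Arribillaga, Bonifacio and Fioravanti \cite{ABF}
study obvious manipulations by groups, and identify the immune scoring rules for
four voters and three outcomes. Ikeda \cite{Ike} studies a strengthening of the
worst-case half of NOM. Other notions of manipulation under incomplete
information are applied to scoring rules in \cite{BBG,CWX}. We know of no earlier
characterization of NOM for general scoring rules.

The partition problem behind our characterization is a form of multi-level
bottleneck assignment \cite{DG}. Our hardness proof borrows two classical devices
presented by Garey and Johnson \cite{GJ}: rings of triples that have two states,
and ``actual'' and ``dummy'' copies of a number. Its first step replaces a
universal quantifier by a choice under a budget, as is usual for interdiction
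problems \cite{GW}.

\section{Preliminaries}

There are $n\ge3$ voters and a set $O$ of $m\ge3$ outcomes. Preferences and
ballots are linear orders on $O$. We write $[m]=\{1,\dots,m\}$.

A \emph{positional scoring rule} is given by real numbers $s_1\ge\dots\ge s_m$
with $s_1>s_m$. It is \emph{strict} if these numbers are distinct. An outcome
earns $s_j$ points from each ballot that puts it in position $j$. The highest
total wins, and ties are resolved by a fixed priority order on $O$. It is
convenient to use the \emph{losses} $c_j=s_1-s_j$. Then $0=c_1\le\dots\le c_m$
with $c_m>0$, and the smallest total loss wins.

An outcome \emph{can win} under a voter's ballot if it is selected for some
ballots of the other $n-1$ voters. Otherwise the ballot \emph{vetoes} it. For a
voter with preference $\succ_i$, let $B(\succ_i')$ and $W(\succ_i')$ be the best
and the worst outcome, according to $\succ_i$, that can win under the ballot
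$\succ_i'$.

\begin{definition}[\cite{TM,AL}]
A ballot $\succ_i'$ is an \emph{obvious manipulation} at $\succ_i$ if
$W(\succ_i')\succ_iW(\succ_i)$ or $B(\succ_i')\succ_iB(\succ_i)$. A rule is OM if
it has an obvious manipulation, and NOM otherwise.
\end{definition}

Such a ballot is automatically profitable against some ballots of the others,
namely those that produce $W(\succ_i)$ or $B(\succ_i')$, respectively. By renaming
outcomes, whether a scoring rule is OM does not depend on which priority order is
fixed. We use K\H{o}nig's theorem \cite{Kon}: the edges of a $d$-regular
bipartite multigraph can be partitioned into $d$ perfect matchings.

\section{Sufficient Conditions for not being Obviously Manipulable}

Suppose that one voter puts an outcome in position $j$ and all the others put it
first. The outcome has total loss $c_j$, and the remaining losses are shared
among its rivals. This motivates the following definition.

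\begin{definition}
The \emph{pool} $P_j$ is the multiset obtained by taking $n$ copies of each of
$c_1,\dots,c_m$ and removing one copy of $c_j$ and $n-1$ zeros. A
\emph{$j$-cover} is a partition of $P_j$ into groups $G_h$,
$h\in[m]\setminus\{j\}$, such that each $G_h$ has $n$ entries, contains $c_h$,
and has sum at least $c_j$. Position $h$ is \emph{tied} if $G_h$ has sum exactly
$c_j$, and the tied positions form the \emph{tie set} of the cover. Let $t_j$ be
the least size of the tie set of a $j$-cover, with $t_j=\infty$ if there is no
$j$-cover. Position $j$ is \emph{critical} if $0<t_j<\infty$.
\end{definition}

\begin{lemma}\label{lem:win}
(a) Every partition of $P_j$ into groups of size $n$ can be indexed by
$[m]\setminus\{j\}$ so that $c_h\in G_h$ for all $h$.

(b) The outcome $o$ in position $j$ of a ballot can win if and only if some
$j$-cover has all its tied positions occupied by outcomes of lower priority
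than $o$.
\end{lemma}
\begin{proof}
(a) Add the group $G_j=(c_j,0,\dots,0)$. Attach every entry of every group to a
position with that loss, so that each position receives $n$ entries and the first
entry of $G_j$ is attached to $j$. This defines an $n$-regular bipartite
multigraph between groups and positions. By K\H{o}nig's theorem, some perfect
matching joins $G_j$ to $j$. It gives the indexing.

(b) Suppose $o$ wins at some profile. On each of the other ballots, exchange $o$
with the outcome ranked first. The loss of $o$ does not rise and no other loss
falls, so $o$ still wins. Let $G_h$ consist of the $n$ losses of the outcome that
our voter puts in position $h$. This is a cover of the required kind.

Conversely, take such a cover, add $G_j=(c_j,0,\dots,0)$, and delete one entry
$c_h$ from $G_h$ for every $h\in[m]$. There remain $n-1$ copies of each of
$c_1,\dots,c_m$. As in (a), they define an $(n-1)$-regular bipartite multigraph,
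which splits into $n-1$ perfect matchings. Read each matching as a ballot that
puts our voter's $h$th outcome in the position matched to $G_h$. The total losses
are then the original group sums, so $o$ wins. \qed
\end{proof}

By part (a), we may ignore the requirement $c_h\in G_h$ when computing $t_j$. It
matters only when we ask \emph{which} positions are tied. When constructing a
partition we often place only some entries, and fill the groups arbitrarily with
the rest.

\begin{lemma}\label{lem:mono}
We have $t_1<\infty$. If $c_h=c_j$, then exchanging the indices $h$ and $j$ turns
$j$-covers into $h$-covers, so $t_h=t_j$. If $c_h<c_j$ and $t_j<\infty$, then
$t_h=0$.
\end{lemma}
\begin{proof}
The first claim holds because $c_1=0$, and the second because $P_h=P_j$. For the
third, replace one entry $c_h$ of a $j$-cover by $c_j$. The result is a partition
of $P_h$ in which every sum is at least $c_j>c_h$. \qed
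\end{proof}

\begin{lemma}\label{lem:none}
A scoring rule without a critical position is NOM.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, there is $q\ge1$ such that $t_j=0$ for $j\le q$ and
$t_j=\infty$ for $j>q$. By Lemma~\ref{lem:win}, the outcomes that can win under
any ballot are exactly its first $q$. So the truthful best case is the voter's
favourite, and the truthful worst case is her $q$th choice. Every set of $q$
outcomes contains one that is no better than her $q$th choice. \qed
\end{proof}

The bound $n>\frac{s_1}{s_1-s_2}+1$ of \cite[Theorem 2]{AL} grows without limit
as $s_2$ approaches $s_1$. The next bound never exceeds $m$. Let $\bar s$ be the
mean of $s_1,\dots,s_m$.

\begin{theorem}\label{thm:voters}
A positional scoring rule is NOM if $n\ge m$ or
$n\ge2\,\frac{s_1-s_m}{s_1-\bar s}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:mono} and~\ref{lem:none}, the rule is NOM whenever $t_m=0$.

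Let $n\ge m$. If $c_{m-1}>0$, then $P_m$ has enough entries to give each of the
$m-1$ groups both a $c_m$ and a $c_{m-1}$, so $t_m=0$. If $c_{m-1}=0$, the rule
is $(m-1)$-approval, which is NOM for $n>m-2$ by \cite[Theorem 3]{AL} (see also
Section~\ref{sec:few}).

The second hypothesis says that $n\sum_hc_h\ge2mc_m$, so $P_m$ has total at least
$(2m-1)c_m$. Partition $P_m$ into groups of size $n$ so as to minimize the sum of
the squares of the group sums. No two sums differ by more than $c_m$. Otherwise,
exchanging an entry of the heavier group for a smaller entry of the lighter group
would lower the objective. If some sum were at most $c_m$, the total would
therefore be at most $c_m+2(m-2)c_m$, a contradiction. Hence $t_m=0$. \qed
\end{proof}

We show below that $m$ cannot be replaced by $m-1$ for any $m\ge4$, and that $2$
cannot be replaced by a smaller constant.

\section{Positional Scoring Rules}

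We now turn to rules that have a critical position. The answer depends on whether
that position earns the minimum score.

\begin{lemma}\label{lem:upper}
If some critical position $j$ has $c_j<c_m$, then the rule is OM.
\end{lemma}
\begin{proof}
Take the largest such $j$. Then $j<m$, and $t_h=\infty$ for all $h>j$ by
Lemma~\ref{lem:mono}. Consider a voter whose $j$th choice has the highest priority
and whose last choice has the lowest priority. By Lemma~\ref{lem:win}, her
truthful worst case is her $j$th choice. Let her exchange these two outcomes on
her ballot. The outcome now in position $j$ cannot win, since every $j$-cover has
a tied position. No outcome in a later position can win either. Hence her worst
case is among her first $j-1$ choices. \qed
\end{proof}

\begin{lemma}\label{lem:last}
Suppose position $m$ is critical. Then the rule is NOM if and only if every
subset of $[m-1]$ of size $t_m$ is the tie set of an $m$-cover.
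\end{lemma}
\begin{proof}
Write $t=t_m$. Suppose that a set $S'\subseteq[m-1]$ of size $t$ is not a tie
set, and let $S$ be a tie set of size $t$. Let $o$ be the outcome that has exactly
$t$ outcomes below it in priority. Consider a voter who ranks $o$ last and has
those $t$ outcomes in the positions $S$. Her truthful worst case is $o$. Let her
keep $o$ last and move those outcomes to the positions $S'$. No proper subset of
$S'$ is a tie set, by the minimality of $t$. So the new ballot vetoes $o$, and her
worst case improves.

Conversely, suppose that every set of size $t$ is a tie set. Let $r$ be the number
of positions with loss $c_m$, and call an outcome \emph{weak} if it is among the
$t$ outcomes of lowest priority. By Lemmas~\ref{lem:win} and~\ref{lem:mono}, a
ballot vetoes exactly the weak outcomes in its last $r$ positions. As $r<m$, a
truthful voter's best case is her favourite. Let $o$ be her truthful worst case.
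If $o$ is among her last $r$ choices, then $o$ is not weak, and no ballot vetoes
it. Otherwise at least $r+1$ outcomes are no better than $o$, and no ballot
vetoes them all. In both cases her worst case cannot improve. \qed
\end{proof}

The three preceding lemmas cover every scoring rule.

\begin{theorem}\label{thm:main}
Let $n,m\ge3$. A positional scoring rule with a fixed tie-break order is OM if and
only if
\begin{enumerate}
\item[(i)] some position $j$ with $s_j>s_m$ is critical, or
\item[(ii)] position $m$ is critical, and some subset of $[m-1]$ of size $t_m$ is
not the tie set of an $m$-cover.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:last} show that each condition is sufficient.
Suppose both fail. By Lemma~\ref{lem:mono}, either no position is critical or
position $m$ is critical. The rule is then NOM by Lemma~\ref{lem:none} or
Lemma~\ref{lem:last}. \qed
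\end{proof}

\begin{example}\label{ex}
Let $n=3$ and $s=(6,5,4,0)$, as in \cite{AL}. Then $c=(0,1,2,6)$ and
$P_4=\{0,1,1,1,2,2,2,6,6\}$. In a $4$-cover some group has no $6$, so it is
$(2,2,2)$ and has index $3$. The other groups are $(6,1,0)$ and $(6,1,1)$. The only
tie set is $\{3\}$, so (ii) holds. A ballot vetoes its last outcome exactly when
its third outcome has higher priority.
\end{example}

\subsection{$k$-Approval and Rules with Three Scores}\label{sec:few}

The $k$-approval theorem of \cite{AL} is the case of $k$ losses equal to $0$ and
$r=m-k$ losses equal to $1$. The pool $P_1$ has $nr$ ones, so (i) holds exactly
when $nr\le m-2$. If position $m$ is critical, then $m-1\le nr-1<2(m-1)$ and
$t_m=2(m-1)-(nr-1)$. Any $t_m$ positions can be given a single $1$ each, and the
other positions two each. Every group then contains both a $0$ and a $1$, so this
is an $m$-cover. Thus (ii) never holds for $k$-approval.

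Condition (ii) comes into play as soon as there is a third score. After scaling,
such a rule has $k$ losses equal to $0$, $b$ losses equal to $x$ and $r$ losses
equal to $1$, where $k,b,r\ge1$ and $0<x<1$. Put
\[
u=\lceil1/x\rceil,\qquad D=m-nr,\qquad R=nb-uD.
\]

\begin{theorem}\label{thm:three}
A scoring rule with three distinct scores is OM if and only if one of the
following holds:
\begin{enumerate}
\item[(a)] $n(b+r)\le m-2$;
\item[(b)] $n(b+r)\ge m$ and $n(b+2r)\le2m-2$;
\item[(c)] $D\le0$ and $n(b+r)\le2m-2$;
\item[(d)] $D>0$, $u\le n$, $R\ge0$, and at least one of the following holds:
 \begin{enumerate}
 \item[(d1)] $R\le nr-2$, and either $ux>1$ or $b>D$;
 \item[(d2)] $x=\frac1n$ and $b>D$;
 \item[(d3)] $x=\frac1{n-1}$, $b<D$ and $R>(n-1)r$.
 \end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in the appendix. For instance, with three voters and $0<x<1$, the
rule $(1,1,1-x,0)$ is OM exactly when $x>\frac13$ and $x\ne\frac12$.

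\begin{remark}
Take $n=4$, $b=1$, $r\ge2$ and $m=2r+3$. The rule is OM by (c), while
$n\frac{s_1-\bar s}{s_1-s_m}=\frac{4(r+x)}{2r+3}$ tends to $2$ as $r$ grows. So the
constant $2$ in Theorem~\ref{thm:voters} is optimal.
\end{remark}

\subsection{Strict Positional Scoring Rules}

A strict rule can be OM only if its scores satisfy an exact linear relation.

\begin{corollary}
If a strict rule is OM for some $n\ge3$, then some positive loss is a sum of fewer
than $m$ smaller losses, with repetitions allowed. Hence, for each $m$, all scoring
vectors outside a finite union of hyperplanes are NOM for every $n\ge3$.
\end{corollary}
\begin{proof}
We have $n<m$ by Theorem~\ref{thm:voters}, and some position $j$ is critical.
Strictness gives $t_1=0$, so $j\ge2$ and $P_j$ has exactly one zero. A tied group
thus has at least two positive entries, and so all its $n$ entries are smaller than
their sum $c_j$. There are finitely many such relations. The vectors that are not
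strict also lie in finitely many hyperplanes. \qed
\end{proof}

Under $k$-approval, adding voters never creates an obvious manipulation. For
general rules, the only restriction on the set of electorate sizes at which a rule
is OM is that it is finite.

\begin{theorem}\label{thm:spectrum}
Let $A$ be a finite set of integers, each at least $3$, and let $m\ge4$ be such
that every member of $A$ divides $m-1$. There is a strict scoring rule on $m$
outcomes that, for $n\ge3$, is OM if and only if $n\in A$.
\end{theorem}
\begin{proof}
Let $c_1=0$, $c_2=1$ and $c_j=\lambda_jc_{j-1}$ for $j\ge3$. Here
$\lambda_j=\frac{m-1}{m-j+1}$ if this number lies in $A$, and $\lambda_j=m$
otherwise. The rule is strict, so $t_1=0$. Fix $n\ge3$ and $j\ge2$, and call an
entry \emph{large} if it is at least $c_j$. The pool $P_j$ has $n(m-j+1)-1$ large
entries and only one zero. So a group with a large entry has sum greater than
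$c_j$.

\noindent\textbf{Case 1} ($n(m-j+1)\ge m$): Every group can be given a large entry,
so $t_j=0$.

\noindent\textbf{Case 2} ($n(m-j+1)\le m-1$): Here $j\ge3$ and $n<m$. In every
partition some group has no large entry, and its sum is at most $nc_{j-1}$. A
$j$-cover therefore requires $\lambda_j\le n$. By the definition of $\lambda_j$,
this forces $n=\lambda_j=\frac{m-1}{m-j+1}\in A$.

So for $n\notin A$ no position is critical, and the rule is NOM. For $n\in A$,
choose $j$ with $n(m-j+1)=m-1$. Then $c_j=nc_{j-1}$ and there are $m-2$ large
entries. Every $j$-cover has a group of $n$ copies of $c_{j-1}$, which is tied and
has index $j-1$. Forming this group and giving each other group one large entry
shows that $t_j=1$. If $j<m$, then (i) holds. If $j=m$, then $\{1\}$ is not a tie
set, and (ii) holds. \qed
\end{proof}

Taking $A=\{m-1\}$ shows that the bound $n\ge m$ in Theorem~\ref{thm:voters} is
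tight for every $m\ge4$.

\section{Computing Obvious Manipulations}

We now ask how hard it is to test the conditions of Theorem~\ref{thm:main}.

\begin{center}\fbox{\parbox{4.5in}{
{\centering\scshape OM Recognition\par}\smallskip
Input: Number of voters $n\ge3$ and an integer scoring vector $(s_1,\dots,s_m)$.

\smallskip
Problem: Is the rule OM under a fixed tie-break order?
}}\end{center}

\begin{theorem}\label{thm:poly}
For every fixed $d$, \textsc{OM Recognition} is solvable in polynomial time on
vectors with at most $d$ distinct scores.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:voters} we may assume $n<m$. Whether a set is the tie set of a
$j$-cover depends only on how many positions of each loss it contains. So for each
$j$ it suffices to test at most $(m+1)^d$ sets. To test one set, build the groups
one at a time by dynamic programming. A state records the number of unused entries
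of each value. There are at most $(nm+1)^d$ states, and at most $(n+1)^d$ choices
for the next group. These tests determine every $t_j$ and decide (i) and (ii). \qed
\end{proof}

Condition (ii) asks for a set that no cover realizes. This alternation of
quantifiers is inherent in the problem.

\begin{theorem}\label{thm:hard}
For every fixed $n\ge3$, \textsc{OM Recognition} is $\Sigma_2^p$-complete, even if
the scores are written in unary. So is the problem of deciding, given a scoring
vector, a tie-break order and a preference, whether there is an obvious
manipulation at that preference.
\end{theorem}

The proof is in the appendix. It constructs a pool whose total exceeds what an
$m$-cover needs by a prescribed integer $\sigma$. By ordering her ballot, the
manipulator chooses the $\sigma$ groups that must each receive one unit of this
excess. The other voters can comply exactly when a formula has a satisfying
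assignment that respects her choice.

\begin{remark}
Aziz and Lam \cite[Lemma 8 and Theorem 6]{AL} state a polynomial-time reduction
from finding an obvious manipulation under a scoring rule to unweighted coalitional
manipulation, a problem in NP. By Theorem~\ref{thm:hard}, no such reduction works
with the scoring vector as part of the input, unless
$\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. Their procedure tests a single ballot, which
begins with the outcomes preferred to the truthful worst case, in decreasing order
of priority. In Example~\ref{ex}, take the priority order $o_1,o_2,o_3,o_4$ and the
preference $o_1\succ_io_2\succ_io_4\succ_io_3$. The tested ballot is then the
truthful one, and the procedure misses the obvious manipulation $o_1,o_4,o_2,o_3$.
We do not rule out reductions tailored to particular families of scoring rules.
\end{remark}

\section{Conclusion}

We have characterized the obviously manipulable positional scoring rules for
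$n,m\ge3$ and a fixed tie-break order. There are two sources of obvious
manipulation. The first is already present in $k$-approval, where the voter fills a
critical position with an outcome that loses every tie. The second needs at least
three distinct scores, and consists of vetoing an outcome by rearranging its
rivals. Our $\Sigma_2^p$-hardness proof rests on the second. Both disappear once
there are as many voters as outcomes. Since the hard instances have many repeated
scores, it would be interesting to know the complexity of recognition for strict
rules.

\begin{thebibliography}{99}
\bibitem{AB} Arribillaga, R.P., Bonifacio, A.G.: Obvious manipulations of tops-only
voting rules. Games and Economic Behavior 143, 12--24 (2024)
\bibitem{ABF} Arribillaga, R.P., Bonifacio, A.G., Fioravanti, F.: Obvious group
manipulations in voting. arXiv:2611.26224 (2026)
\bibitem{AL} Aziz, H., Lam, A.: Obvious manipulability of voting rules. In:
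Algorithmic Decision Theory, pp. 179--193 (2021). arXiv:2111.01983
\bibitem{BD} Barber\`a, S., Dutta, B.: Implementability via protective equilibria.
Journal of Mathematical Economics 10, 49--65 (1982)
\bibitem{BBG} Berzi, R., Bubboloni, D., Gori, M.: Manipulation of positional social
choice correspondences under incomplete information. Working Paper 02/2025, DISEI,
Universit\`a di Firenze (2025)
\bibitem{CWX} Conitzer, V., Walsh, T., Xia, L.: Dominating manipulations in voting
with partial information. In: AAAI (2011)
\bibitem{DG} Dokka, T., Goerigk, M.: The multi-level bottleneck assignment problem:
complexity and solution methods. arXiv:1910.12504 (2019)
\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
\bibitem{Gib} Gibbard, A.: Manipulation of voting schemes: a general result.
Econometrica 41, 587--601 (1973)
\bibitem{GW} Gr\"une, C., Wulf, L.: The complexity of blocking all solutions.
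arXiv:2502.05348 (2025)
\bibitem{Ike} Ikeda, K.: Worst-case strategy-proofness. arXiv:2606.22021 (2026)
\bibitem{Kon} K\H{o}nig, D.: \"Uber Graphen und ihre Anwendung auf
Determinantentheorie und Mengenlehre. Mathematische Annalen 77, 453--465 (1916)
\bibitem{Li} Li, S.: Obviously strategy-proof mechanisms. American Economic Review
107, 3257--3287 (2017)
\bibitem{Mou} Moulin, H.: Prudence versus sophistication in voting strategy. Journal
of Economic Theory 24, 398--412 (1981)
\bibitem{Sat} Satterthwaite, M.A.: Strategy-proofness and Arrow's conditions. Journal
of Economic Theory 10, 187--217 (1975)
\bibitem{Sto} Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer
Science 3, 1--22 (1976)
\bibitem{TM} Troyan, P., Morrill, T.: Obvious manipulations. Journal of Economic
Theory 185, 104970 (2020)
\end{thebibliography}

\section*{Appendix}

\paragraph{Proof of Theorem~\ref{thm:three}}
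\begin{proof}
We apply Theorem~\ref{thm:main}. Call a position \emph{top} if its loss is $0$ and
\emph{middle} if its loss is $x$.

The pool of a top position has $n(b+r)$ positive entries. So top positions are
critical exactly when (a) holds. The pool of a middle position has $nr$ ones and
$nb-1$ copies of $x$. A group reaches $x$ if it has a positive entry, and exceeds
$x$ if it has a $1$ or two copies of $x$. So a cover exists exactly when
$n(b+r)\ge m$, and a cover without ties exists exactly when
$nr+\lfloor(nb-1)/2\rfloor\ge m-1$. Hence middle positions are critical exactly
when (b) holds.

It remains to show that (ii) holds exactly when (c) or (d) does. The pool $P_m$ has
$nr-1=m-1-D$ ones and $nb$ copies of $x$. Call a group of an $m$-cover
\emph{light} if it has no $1$. A light group has at least $u$ copies of $x$. If
$ux>1$, it is never tied. If $ux=1$, it is untied only if it has at least $u+1$
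copies. Any other group is untied only if it has at least two positive entries.
Counting positive entries in a cover with $\ell$ light groups and $g$ untied groups
gives
\begin{equation}\label{eq:count}
g\le
\begin{cases}
nb-D-(u-1)\ell&\text{if }ux=1,\\
nb-D-(u-2)\ell&\text{if }ux>1.
\end{cases}
\end{equation}
Note that $u\ge2$ and $\ell\ge D$. Also, a middle position can be tied only if
$ux=1$ and its group is light.

\noindent\textbf{Case 1} ($D\le0$): Give each group a $1$, and then give a second
positive entry to as many groups as possible. This yields $g=\min\{m-1,nb-D\}$,
which is optimal by \eqref{eq:count}. So $m$ is critical exactly when
$nb-D\le m-2$, that is, when (c) holds. In that event \eqref{eq:count} shows that
an optimal cover has $\ell=0$ if $ux=1$. So no smallest tie set contains a middle
position, and (ii) holds.

From now on let $D>0$. A cover requires $u\le n$ and $R\ge0$, so we assume both.
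Covers can then be built from $D$ groups with $u$ copies of $x$ and $nr-1$ groups
with a single $1$, leaving $R$ spare copies of $x$. Inequality \eqref{eq:count}
gives $g\le R-(u-1)(\ell-D)$ if $ux=1$, and $g\le R+D$ if $ux>1$.

\noindent\textbf{Case 2} ($ux>1$): If $R\ge nr-1$, each group with a $1$ can
receive a spare copy, so $t_m=0$. If $R\le nr-2$, then $g\le m-2$, so $m$ is
critical. Middle positions are never tied. Thus (ii) holds exactly when
$R\le nr-2$.

\noindent\textbf{Case 3} ($ux=1$ and $u=n$): Here $R=n(b-D)$, so $b\ge D$. A light
group consists of $n$ copies of $x$. Hence the light groups are precisely the
groups of the tied middle positions, and $m$ is critical. If $b=D$, then $t_m=m-1$
and (ii) fails.

Let $b>D$. Handing the spare copies to the groups with a $1$ gives
$g=\min\{R,nr-1\}$. If $\ell>D$, then $g<R$ and $g\le m-1-\ell<nr-1$. So every
smallest tie set $S$ has exactly $D$ middle positions. If $1\in S$, replace $1$ by
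a middle position outside $S$. Otherwise replace a middle position of $S$ by $1$.
The resulting set is not a tie set, so (ii) holds.

\noindent\textbf{Case 4} ($ux=1$ and $u<n$): Every group has room for a spare copy,
so the largest value of $g$ is $\min\{R,m-1\}$. Thus $m$ is critical exactly when
$R\le m-2$, and then $t_m=m-1-R$. In a cover with $t_m$ ties we have $\ell=D$, and
\eqref{eq:count} holds with equality. So a light group has $u$ copies of $x$ if
tied and $u+1$ if untied. Every other group has a single $1$, with no $x$ if tied
and one $x$ if untied.

It follows that a set $S$ of size $t_m$ is a tie set exactly when $D$ positions can
be chosen for the light groups so that $c_h\in G_h$ for all $h$. This means that
only top and middle positions are chosen, that every middle position in $S$ is
chosen, and, if $u=n-1$, that every chosen top position lies in $S$. We have
$k+b-D=(n-1)r>0$. The largest possible number of middle positions in $S$ is
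$\min\{t_m,b\}$, and the smallest possible number of top positions is
$\max\{0,k-R\}$. So the choice is impossible for some $S$ exactly when
\[
\min\{t_m,b\}>D,\qquad\text{or}\qquad u=n-1\ \text{ and }\ b+\max\{0,k-R\}<D.
\]
The first alternative says $R\le nr-2$ and $b>D$, which is (d1). The second is
(d3). Each of (d1) and (d3) implies $R\le m-2$; for (d3) this is because
$R=nb-(n-1)D<b$. So (ii) holds exactly when (d1) or (d3) does. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
A misreport improves the worst case if and only if some truthful outcome is worse
than every outcome under the misreport. It improves the best case if and only if
some outcome under the misreport is better than every truthful outcome. Both
statements quantify over profiles of polynomial size, so both problems lie in
$\Sigma_2^p$.

For hardness, we use the fact that deciding the truth of
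$\forall x_1\dots\forall x_\sigma\,\exists\xi\ \varphi(x,\xi)$, for a Boolean formula
$\varphi$ and a tuple of variables $\xi$, is $\Pi_2^p$-complete \cite{Sto}. By adding
unused variables, assume that $\sigma$ is a positive multiple of $n$. We construct a
rule that is NOM exactly when this sentence is true.

\medskip\noindent\textbf{Step 1: A system of equations.}
Let $X=\{x_1,x_1',\dots,x_\sigma,x_\sigma'\}$, where the $x_i'$ are new variables.
Consider the satisfiable formula
\[
\bigvee_i(\neg x_i\wedge\neg x_i')\ \vee\
\Big(\varphi(x,\xi)\wedge\bigwedge_i(x_i\leftrightarrow\neg x_i')\Big).
\]
With the usual auxiliary variables, convert it to a CNF formula $\psi$ that has three
distinct variables in each clause and whose models project onto the models of the
displayed formula. Call $X'\subseteq X$ \emph{attainable} if some model of $\psi$ makes
all of $X'$ true. A set that misses a pair $\{x_i,x_i'\}$ is attainable. Any other set
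of size at most $\sigma$ has exactly one member of each pair. It then describes an
assignment to $x_1,\dots,x_\sigma$, and is attainable exactly when that assignment
extends to a model of $\varphi$. So the sentence is true if and only if every subset of
$X$ of size $\sigma$ is attainable. Subsets of attainable sets are attainable.

Introduce an unknown $y_\tau$ for each literal $\tau$ and each clause $\tau$. For each
variable $v$ and each clause $C$, impose the equations
\[
E_v:\ y_v+y_{\neg v}=1,\qquad\qquad E_C:\ y_C+\sum_{\ell\in C}y_{\neg\ell}=2.
\]
A \emph{solution} means one in nonnegative integers. Solutions correspond to models of
$\psi$, and have all values at most $2$. Let $d_E$ be the number of unknowns in the
equation $E$, and $\beta_E$ its right-hand side.

\medskip\noindent\textbf{Step 2: Linear forms.}
Take indeterminates $L,F,\delta_0,\delta_1$, an indeterminate $g_\tau$ for each unknown,
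and an indeterminate $e_{E,i}$ for each equation $E$ and each $i\in\{0,1,2\}$. Put
\[
\delta_2=-\delta_0-\delta_1,\quad T=3L+(n-3)F,\quad
p_{E,i}=L+e_{E,i},\quad q_{E,i}=p_{E,i}-\delta_i.
\]
For each $\tau$, list the pairs $(E,i)$ such that $y_\tau$ occurs in $E$, writing each
pair $n$ times in a row. List the pairs with $i=0$ first, then those with $i=1$, and then
those with $i=2$. If $\tau$ is a variable $x\in X$, begin with $(E_x,0)$. Denote the list
by $\pi_0,\dots,\pi_{K-1}$, suppressing the dependence on $\tau$. Define
\[
a_{\tau,0}=L+g_\tau,\qquad
a_{\tau,k+1}=a_{\tau,k}+\delta_i\ \text{ if }\pi_k=(E,i),\qquad
z_{\tau,k}=3L-a_{\tau,k}-p_{\pi_k}.
\]
The three values of $i$ occur equally often, so the $a_{\tau,k}$ travel once around a
nondegenerate triangle. Thus $a_{\tau,K}=a_{\tau,0}$, and we read $k$ modulo $K$. For
distinct $k$, the forms $a_{\tau,k}$ have distinct $\delta$-terms, and so do the forms
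$z_{\tau,k}$. The following $n$-tuples have sum $T$:
\[
\On_{\tau,k}=(p_{\pi_k},a_{\tau,k},z_{\tau,k},F,\dots,F),\qquad
\Off_{\tau,k}=(a_{\tau,k+1},q_{\pi_k},z_{\tau,k},F,\dots,F).
\]

Call the forms $p,q,a,z$ the \emph{core} forms. For $x\in X$, write $p_x=p_{E_x,0}$ and
$z_x=z_{x,0}$. The \emph{ordinary} forms are the core forms other than the $p_x$,
together with $F$ if $n>3$. The \emph{basic} forms are $0$, $T$, the $p_x$, and $w$ and
$T-w$ for each ordinary $w$. These forms are pairwise distinct. We claim:
\begin{quote}
$(*)$ If $n$ basic forms, with repetitions allowed, have sum $T$, then up to order they
are an $\On$ tuple, an $\Off$ tuple, or $(w,T-w,0,\dots,0)$ with $w$ ordinary or zero.
\end{quote}
In every basic form the coefficients of $L$ and $F$ are nonnegative integers, and both
vanish only for the form $0$. So if $T$ occurs, the other entries are $0$. If $T-w$
occurs with $w$ ordinary, the other entries are $w$ and zeros. Otherwise there are $n-3$
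copies of $F$ and three core forms with sum $3L$. These three are not all of type $p$ or
$q$, since their $e$-terms would not cancel. For the $g$-terms to cancel, they must be
some $a_{\tau,l}$, some $z_{\tau,k}$ with the same $\tau$, and a form of type $p$ or $q$.
The $e$-terms force the last to be $p_{\pi_k}$ or $q_{\pi_k}$. Then $l=k$ or $l=k+1$,
respectively. This proves $(*)$.

\medskip\noindent\textbf{Step 3: Numerical values.}
List all differences of two distinct basic forms, and all nonzero differences between $T$
and a sum of $n$ basic forms. As $n$ is fixed, the list has polynomial length. Assign
positive multiples of $2n$ to the indeterminates one at a time. Assign $L$ last, and make
it larger than $|w-L|$ for every core form $w$; these quantities do not involve $L$. Each
listed form vanishes for at most one value of the last indeterminate occurring in it. So
we can choose polynomially bounded values, in polynomial time, at which no listed form
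vanishes. From now on we identify forms with their values. The basic values are distinct
multiples of $2n$ in $[0,T]$, and $(*)$ holds for them.

\medskip\noindent\textbf{Step 4: The scoring vector.}
For each solution $y$ we define a collection $\mathcal A(y)$ of groups of size $n$, each
with one \emph{marked} entry. A \emph{bundle} of an $n$-tuple consists of $n$ copies of
it, with each entry marked in exactly one copy. Let $V$ consist of $0$, $1$, the ordinary
values, and $z_x+1$ for each $x\in X$. The collection has three parts.
\begin{itemize}
\item \emph{Core groups.} For each $\tau$, each $k$ and each \emph{layer}
$\rho\in\{0,\dots,n-1\}$, take $\On_{\tau,k}$ if $\rho<y_\tau$, and $\Off_{\tau,k}$
otherwise. Number its entries from $0$, and mark entry $(k+\rho)\bmod n$.
\item \emph{Reserve groups.} For each $w\in V$, take $\sigma+1$ bundles of
$(w,T-w,0,\dots,0)$.
\item \emph{Donor groups.} Take $\sigma/n$ bundles of $(T-1,1,1,0,\dots,0)$.
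\end{itemize}

We count the entries of the core groups, using that $n$ divides $K$. The value
$a_{\tau,k}$ occurs once in each layer, as entry $1$ of $\On_{\tau,k}$ or as entry $0$ of
$\Off_{\tau,k-1}$. In either case it is marked exactly when $k+\rho\equiv1\pmod n$. The
value $z_{\tau,k}$ occurs once in each layer, and is marked exactly when
$k+\rho\equiv2\pmod n$. So each of these values occurs $n$ times and is marked once. If
$y_\tau$ occurs in $E$, then each $\On$ layer of $\tau$ contains $p_{E,i}$ for $n$
consecutive values of $k$, and marks it once. So $p_{E,i}$ occurs $n\beta_E$ times and is
marked $\beta_E$ times. In the same way, $q_{E,i}$ occurs $n(nd_E-\beta_E)$ times and is
marked $nd_E-\beta_E$ times. Finally, each layer of $\tau$ has $(n-3)K$ entries $F$, of
which $(n-3)K/n$ are marked.

Thus every value occurs in $\mathcal A(y)$ exactly $n$ times as often as it is marked.
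Moreover, the multiset of marked entries does not depend on $y$, and it can be computed in
polynomial time from the counts above. Let $c_1\le\dots\le c_m$ be this multiset, and put
$s_j=T-c_j$. Then $c_1=0$ and $c_m=T$, and all scores are polynomially bounded. For
$x\in X$, exactly one position has loss $p_x$. We call it the \emph{position of $x$}.

Index the groups of $\mathcal A(y)$ so that the marked entry of $G_h$ is $c_h$, and so
that $G_m$ consists of $T$ and zeros. The $\sigma$ donor groups have sum $T+1$, and all
other groups have sum $T$. So $G_1,\dots,G_{m-1}$ is an $m$-cover with $\sigma$ untied
positions. The pool consists of integers with total $(m-1)T+\sigma$, so no cover has more
untied positions. Hence $t_m=m-1-\sigma>0$, and position $m$ is critical. By
Lemma~\ref{lem:last}, the rule is NOM if and only if every $U\subseteq[m-1]$ of size
$\sigma$ is the set of untied positions of an $m$-cover.

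\medskip\noindent\textbf{Step 5: If the sentence is true, the rule is NOM.}
Let $U\subseteq[m-1]$ have size $\sigma$, and let $X'$ be the set of $x\in X$ whose
position lies in $U$. Choose a solution $y$ with $y_x=1$ for all $x\in X'$. In
$\mathcal A(y)$, choose the following reserve groups, each with its mark on one of its
first two entries:
\begin{itemize}
\item a group with $T$ marked, which receives the index $m$;
\item for each $h\in U$ that is not the position of a variable, a \emph{target} group
with $c_h$ marked, which receives the index $h$;
\item for each $x\in X'$, a \emph{relay} group $(z_x+1,T-z_x-1,0,\dots,0)$ with
$T-z_x-1$ marked.
\end{itemize}
These are $\sigma+1$ choices with at least $\sigma+1$ candidates each, so the groups can
be chosen distinct. Complete the indexing so that each $G_h$ has $c_h$ marked. For
$x\in X'$, the position of $x$ receives the copy of $\On_{x,0}$ in layer $0$, because
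$p_x$ is marked there. Its entry $z_x$ is unmarked.

There are $\sigma$ target and relay groups, and each has an unmarked $0$. Each of the
$\sigma$ donor groups has an unmarked $1$. Pair the groups off and exchange these
entries. Then, for each $x\in X'$, exchange the entry $z_x+1$ of its relay with the entry
$z_x$ in the group of the position of $x$. No marked entry has moved. The groups indexed
by $U$ now have sum $T+1$, and all others have sum $T$. This is the required cover.

\medskip\noindent\textbf{Step 6: If the rule is NOM, the sentence is true.}
Let $X'\subseteq X$ have size $\sigma$. Take an $m$-cover whose untied positions are
those of the variables in $X'$, and add $G_m=(T,0,\dots,0)$. Round every entry to the
nearest multiple of $2n$. This changes each entry by at most $1$ and yields a basic
value. Each rounded sum is a multiple of $2n$ that is at least $T-n$, so it is at least
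$T$. The rounded entries total $mT$, as one sees by rounding $\mathcal A(y)$ for any
solution $y$. So every rounded group has sum $T$ and has a shape listed in $(*)$.

For ordinary $w$, the number of rounded groups $(w,T-w,0,\dots,0)$ equals the number of
entries that round to $T-w$. This number is the same as in $\mathcal A(y)$. The values
$p_x$ occur in no group of this shape. Hence every core value occurs in the rounded $\On$
and $\Off$ groups exactly as often as in the core groups of $\mathcal A(y)$.

Let $\alpha_{\tau,k}$ and $\gamma_{\tau,k}$ be the numbers of rounded groups equal to
$\On_{\tau,k}$ and $\Off_{\tau,k}$, up to order. Counting $z_{\tau,k}$ and $a_{\tau,k+1}$
gives
\[
\alpha_{\tau,k}+\gamma_{\tau,k}=n=\alpha_{\tau,k+1}+\gamma_{\tau,k}.
\]
So $\alpha_{\tau,k}$ has a value $y'_\tau$ that does not depend on $k$. Counting
$p_{E,0}$ gives $n\sum_\tau y'_\tau=n\beta_E$, where the sum is over the unknowns of $E$.
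Thus $y'$ is a solution.

Let $x\in X'$. The group of its position contains $p_x$, so it rounds to an $\On$ tuple.
It is untied, so one of its entries was rounded down. The only entries rounded down are
$1$ and $z_v+1$ with $v\in X$, and an $\On$ tuple has no zero. So the rounded group
contains some $z_v$, and is therefore $\On_{v,0}$. As it also contains $p_x$, we have
$v=x$. Hence $y'_x\ge1$ for all $x\in X'$, and $X'$ is attainable. By Step 1, the
sentence is true.

\medskip
Steps 5 and 6 show that \textsc{OM Recognition} is $\Sigma_2^p$-hard. For the second
problem, fix a priority order, and let $o$ be the outcome with exactly $\sigma$ outcomes
above it. Choose $\sigma$ positions whose losses are the marked entries of the donor
groups. By Step 4, they are the untied positions of an $m$-cover. Take a preference that
ranks $o$ last and puts the outcomes of higher priority in these positions. If the rule
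is OM, the first part of the proof of Lemma~\ref{lem:last} gives an obvious manipulation
at this preference. If the rule is NOM, there is none. \qed
\end{proof}

\end{document}
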